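\documentclass[11pt,centertags]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{Assumption}{Assumptions on the Matrix Ensemble}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title[The Circular Law with Intra-row Dependence]{A Short Proof of the Circular Law with Intra-row Dependence under Small-ball Conditions}
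\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the almost sure circular law of Connell and Patel for matrices with independent rows. We take their hypotheses in the form in which their argument uses them: the mixed-moment condition is imposed on the trace expansion, and the small-ball condition on the shifted rows. One determinant identity and a union bound then control all the small singular values. A second argument removes the shift from the hypothesis when the rows are identically distributed. We also show that the theorem is false if the mixed-moment condition is read literally, as one signed sum. We do not settle the case of arbitrary row laws under the unshifted small-ball condition alone.
\end{abstract}

\maketitle

\section{Introduction}

The circular law is the basic instance of universality for non-Hermitian random matrices. After division by $\sqrt n$, the eigenvalues of an $n\times n$ matrix with i.i.d.\ centered entries of variance one fill the unit disk uniformly, whatever the law of the entries. The Gaussian case goes back to Ginibre \cite{Gin}. Following work of Girko \cite{Gir}, Bai \cite{Bai} and others, the general case was proved by Tao and Vu \cite{TV}. See \cite{BC} for a survey.

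Independence of the entries can be relaxed. Adamczak \cite{Ad} treated independent isotropic unconditional log-concave rows (see also \cite{AC}). Connell and Patel \cite{CP} replaced log-concavity by a small-ball condition on the distance from a row to the span of other rows. Both \cite{Ad} and \cite{CP} follow the scheme of \cite{TV}. Newer routes to the circular law are due to Sah, Sahasrabudhe and Sawhney \cite{SSS} and to Han and Song \cite{HS}, but they use independence within rows.

Our purpose is to simplify the proof of the theorem of Connell and Patel. Their argument needs a least singular value bound, the replacement principle, three ranges of rows and four ranges of singular values. We use one observation instead. If a matrix has $2m-1$ small singular values, then some $m$ of its rows lie close to the span of the remaining rows. A union bound over these rows treats the least singular value and all the other small ones at once.

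Throughout, $A_n=(x_{ij})$ is an $n\times n$ random matrix over $\K=\R$ or $\C$, and $\beta=\dim_\R\K$. Its rows $X_1,\dots,X_n$ have laws $\nu_1,\dots,\nu_n$. We put $M=A_n/\sqrt n$, write $Z_i=Z_i(z)$ for the rows of $M-z$, and write $\mu_n$ for the empirical measure of the eigenvalues of $M$.

\begin{Assumption}
We assume the following.
\begin{enumerate}
\item[(A1)] For every $k$, $\sup_n\max_{i,j}\E|x_{ij}|^k<\infty$.
\item[(A2)] Fix $k$ and $z\in\C$, and expand $\E\tr\big((A_n-z\sqrt n)(A_n-z\sqrt n)^*\big)^k$ in monomials in the entries and their conjugates. The terms in which some entry occurs exactly once, counting $x_{ij}$ and $\bar x_{ij}$ together, have sum $o(n^{k+1})$.
\item[(A3)] Put $r_i=\frac1n\sum_j|x_{ij}|^2$ and $c_i=\frac1n\sum_j|x_{ji}|^2$. For every $\eps>0$,
\[
\frac1n\sum_{i}\Big(\P(|r_i-1|\ge\eps)+\P(|c_i-1|\ge\eps)\Big)\to0 .
\]
\end{enumerate}
\end{Assumption}

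The geometric hypothesis of \cite{CP} is a uniform bound on a quantity $\norm{\nu_1,\dots,\nu_n}_{d,\delta}$. Part of what this bound says is that, whenever $k\in I\subset\{1,\dots,n\}$, $|I|=d$ and $\delta>0$,
\begin{equation}\label{eq:CP}
\P\big(\dist(X_k,\Span\{X_j:j\notin I\})\le\delta\big)\le C\Vol\{y\in\K^d:|y|\le\delta\}.
\end{equation}
The volume is at most $(5\delta/\sqrt d)^{\beta d}$. So \eqref{eq:CP} implies the case $z=0$ of the following condition.
\begin{enumerate}
\item[(G$_z$)] There is $K=K(z)$ such that for all $n$, all $k\in I$ with $|I|=d$, and all $t>0$,
\[
\P\big(\dist(Z_k,\Span\{Z_j:j\notin I\})\le t\sqrt{d/n}\big)\le(Kt)^d.
\]
\end{enumerate}
If the rows are identically distributed, then the case $d=n-1$ of \eqref{eq:CP} implies the next condition, because $\dist(X_k,\Span X_j)\le|X_k-X_j|$.
\begin{enumerate}
\item[(P)] There is $K\ge1$ such that for all $n$, $k$ and $t>0$, with $X_k'$ an independent copy of $X_k$,
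\[
\P\big(|X_k-X_k'|\le t\sqrt n\big)\le(Kt)^{\beta(n-1)}.
\]
\end{enumerate}

\begin{theorem}\label{thm:main}
Let the matrices $A_n$ be defined on one probability space, have independent rows, and satisfy \textup{(A1)--(A3)}. Suppose that either
\begin{enumerate}
\item[(a)] \textup{(G$_z$)} holds for almost every $z\in\C$, or
\item[(b)] \textup{(P)} holds, as it does when the rows are identically distributed and $\norm{\nu_1,\dots,\nu_n}_{d,\delta}$ is uniformly bounded.
\end{enumerate}
Then, almost surely, $\mu_n$ converges weakly to the uniform law on the unit disk.
\end{theorem}

\begin{remark}
We write $|x_{ij}|^2$ where \cite{CP} has $x_{ij}^2$, as complex entries require. Otherwise Theorem \ref{thm:main} departs from the statement printed in \cite{CP} in two places.

First, the printed form of (A2) sums over the whole tensor $\E A_n^{\otimes 2k}$. If this is a signed sum, the theorem is false (Example \ref{ex:false}). If it is a sum of absolute values, with conjugates allowed, it can replace our (A2) (Remark \ref{rem:abs}). Our (A2) is the consequence drawn from it in the proof of \cite[Theorem 3.2]{CP}.

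Second, the printed geometric hypothesis concerns the unshifted rows, but \cite[Section 4]{CP} applies it to the rows $Z_i(z)$ without further argument. Case (a) is the theorem with this use made explicit. Case (b) supplies the missing argument for identically distributed rows, which is the setting of \cite[Theorem 3.2]{CP}. It also covers different row laws if each satisfies \eqref{eq:CP} against independent copies of itself, as happens under the sufficient conditions of \cite[Section 2]{CP}. For arbitrary row laws under the unshifted joint bound alone we have no proof, and to that extent we fall short of the printed wording.
\end{remark}

Sections \ref{sec:MP} and \ref{sec:proof} condense known arguments, from \cite{Ad,CP} and from \cite{Gir,TV,BC} respectively. Lemma \ref{lem:select} is also known. It is a case of the volume sampling bound of Guruswami and Sinop \cite{GS}, which extends \cite{DRVW}. We have not seen elsewhere its use for the circular law, or the argument with several shifts in Proposition \ref{prop:P}.

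\section{Least Singular Values}\label{sec:singular}

Singular values are listed in increasing order, $\sigma_1\le\dots\le\sigma_n$. The area of $B\subset\C$ is $|B|$, and $D$ always denotes a disk centered at $0$. For $2m-1\le n$ we set
\[
x=\frac nm,\qquad \tau=\exp(-x^{2/3}),\qquad B_m=\{z\in\C:\sigma_{2m-1}(M-z)\le\tau\}.
\]
We shall show that the sets $B_m$ are small.

\begin{lemma}[Row Selection]\label{lem:select}
Let $Y$ be an $n\times n$ matrix with rows $Z_1,\dots,Z_n$ and $\sigma_{2m-1}(Y)\le\tau$. There is a set $I$ of $m$ indices such that
\[
\sum_{k\in I}\dist(Z_k,\Span\{Z_j:j\notin I\})^2\le2n\tau^2 .
\]
\end{lemma}

\begin{proof}
Put $r=n-m$. If $Y$ has rank less than $r$, choose $I$ so that the other rows span the row space. Otherwise, let $g_J$ be the Gram determinant of the rows indexed by $J$. Then $e_r=\sum_{|J|=r}g_J$ is positive, and it is the $r$-th elementary symmetric polynomial in $\sigma_1^2,\dots,\sigma_n^2$. By the base times height formula,
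\[
\sum_{|J|=r}g_J\sum_{k\notin J}\dist(Z_k,\Span\{Z_j:j\in J\})^2=(r+1)e_{r+1}.
\]
Each monomial of $e_{r+1}$ omits $m-1$ variables, so it contains at least $m$ of $\sigma_1^2,\dots,\sigma_{2m-1}^2$. Hence $m\,e_{r+1}\le(2m-1)\tau^2e_r$. The average of the inner sum with weights $g_J/e_r$ is therefore at most $2n\tau^2$.
\end{proof}

\begin{proposition}[One shift]\label{prop:G}
If \textup{(G$_z$)} holds, then $\P(z\in B_m)\le\exp(-n^{2/3}/2)$ whenever $x\ge x_0(z)$.
\end{proposition}

\begin{proof}
If $z\in B_m$, Lemma \ref{lem:select} gives $I$ and $k\in I$ for which the distance is at most $\sqrt{2x}\,\tau=\sqrt2\,x\tau\sqrt{m/n}$. There are $m\binom nm\le(2ex)^m$ pairs $(I,k)$. So for large $x$,
\[
\P(z\in B_m)\le(8Kx^2\tau)^m\le\tau^{m/2}\le\exp(-n^{2/3}/2).\qedhere
\]
\end{proof}

This is all that case (a) requires, and a reader interested only in that case can pass to Theorem \ref{thm:small}.

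Under (P) we use many shifts at once. Approximate eigenvectors for different shifts are linearly independent. So a row that is selected at many shifts is confined to a set which is thin in many directions, and (P) makes this unlikely. Below, rows act on column vectors by matrix multiplication.

\begin{lemma}[Independence]\label{lem:indep}
Let $N$ be a square matrix with $\norm N\le R$, where $R\ge1$. Let $z_1,\dots,z_L$ have modulus at most $R$ and mutual distances at least $\rho$. If $|(N-z_l)v_l|\le s|v_l|$ for each $l$, then
\[
|v_1+\dots+v_L|\ge\big((\rho/2R)^{L-1}-L^2s\big)\max_l|v_l|.
\]
\end{lemma}

\begin{proof}
We may assume $|v_1|=\max_l|v_l|=1$. Let $p(w)=\prod_{l>1}(w-z_l)$. Replacing $N$ by $z_l$ in one factor at a time gives $|p(N)v_l-p(z_l)v_l|\le L(2R)^{L-1}s$. Therefore
\[
(2R)^{L-1}\Big|\sum_lv_l\Big|\ge\Big|p(N)\sum_lv_l\Big|\ge|p(z_1)|-L^2(2R)^{L-1}s,
\]
and $|p(z_1)|\ge\rho^{L-1}$.
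\end{proof}

\begin{lemma}[Thin Sets]\label{lem:thin}
Assume \textup{(P)}, and let $0<t\le1\le R$. Let $V\subset\C^n$ be a subspace of dimension $q\ge1$. Let $\Omega\subset\{a\in\K^n:|a|\le R\}$ be a Borel set such that $|(a-b)v|\le t|v|$ for all $a,b\in\Omega$ and $v\in V$. Then, for every $k$,
\[
\P(X_k/\sqrt n\in\Omega)\le(9KR)^nt^{(q-1)/2}.
\]
\end{lemma}

\begin{proof}
There is a $q$-dimensional subspace $E\subset\K^n$ on which the orthogonal projection of $\Omega$ has diameter at most $\sqrt2\,t$. For $\K=\C$ take $E=\{v^*:v\in V\}$. For $\K=\R$, let $\Pi$ be the orthogonal projection onto $V$, so that $|y\Pi|^2=y(\operatorname{Re}\Pi)y^T$ for real $y$. Since $\operatorname{Re}\Pi=(\Pi+\bar\Pi)/2\ge\Pi/2$, this real symmetric matrix has $q$ orthonormal eigenvectors with eigenvalues at least $1/2$. Let $E$ be their span.

Cover the ball of radius $R$ in $E^\perp$ by at most $(3R/t)^{\beta(n-q)}$ balls of radius $t$. This gives a partition of $\Omega$ into at most that many pieces, each of diameter at most $3t$. By the Cauchy--Schwarz inequality and (P),
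\[
\P(X_k/\sqrt n\in\Omega)^2\le(3R/t)^{\beta(n-q)}\,\P(|X_k-X_k'|\le3t\sqrt n)\le(9KR)^{2n}t^{q-1}.\qedhere
\]
\end{proof}

\begin{proposition}[Several shifts]\label{prop:P}
Let the rows be independent and satisfy \textup{(P)}, and let $\kappa\ge1$. If $x\ge x_0(K,\kappa,D)$, then
\[
\P\big(\norm M_{\HS}^2\le\kappa n\ \text{ and }\ |B_m\cap D|>2/x\big)\le e^{-n}.
\]
\end{proposition}

\begin{proof}
Put
\[
R=2\sqrt{\kappa x},\qquad s=\sqrt{8x}\,\tau,\qquad L=\lceil\sqrt x\rceil,\qquad\rho=x^{-2}.
\]
We take $x$ large throughout, so that in particular $D$ has radius at most $R$. Let $M_k$ be the $k$-th row of $M$. For $|I|=m$, let $P_I(z)$ be the orthogonal projection onto $\{v\in\C^n:Z_j(z)v=0\text{ for }j\notin I\}$. It has rank at least $m$ and depends only on the rows outside $I$. Moreover $|Z_k(z)P_I(z)|$ is the distance in Lemma \ref{lem:select}. Call $(I,k)$ a \emph{witness} for $z$ if $k\in I$ and
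\begin{gather}
\norm M_{\HS}^2\le\kappa n=\tfrac m4R^2,\qquad\norm{(M-z)P_I(z)}_{\HS}^2\le2n\tau^2=\tfrac m4s^2,\label{eq:w1}\\
|M_k|\le R,\qquad|Z_k(z)P_I(z)|\le s.\label{eq:w2}
\end{gather}
Let $D_k$ be the set of $z\in D$ that have a witness $(I,k)$ for some $I$.

\smallskip
(1) \emph{Reduction to one row.} Suppose $\norm M_{\HS}^2\le\kappa n$. For each $z\in B_m$, Lemma \ref{lem:select} gives an $I$ satisfying \eqref{eq:w1}. Each inequality in \eqref{eq:w2} then fails for at most $m/4$ indices $k$. Hence $\frac m2|B_m\cap D|\le\sum_k|D_k|$. On the event in the statement, some $k$ therefore has $|D_k|>x^{-2}$.

\smallskip
(2) \emph{Fixed shifts.} Fix $k$, points $z_1,\dots,z_L\in D$ at mutual distances at least $\rho$, and sets $I_1,\dots,I_L$ of size $m$ containing $k$. Condition on all rows but the $k$-th. This fixes the projections $P_l=P_{I_l}(z_l)$. It also fixes the closed set $\Omega$ of values of $M_k$ for which $(I_l,k)$ is a witness for $z_l$ for every $l$. We bound the probability of $\Omega$, which we may assume to be nonempty.

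Choose one point of $\Omega$, and let $M^\circ$ be the matrix obtained by using it as the $k$-th row. By \eqref{eq:w1}, at most $m/4$ singular values of $M^\circ$ exceed $R$. So $M^\circ$ agrees with a matrix $N$ of norm at most $R$ on a subspace of codimension at most $m/4$. Likewise, at most $m/4$ singular values of $(M^\circ-z_l)P_l$ exceed $s$. Thus the range of $P_l$ contains a subspace $V_l$, of dimension at least $m/2$, on which $|(N-z_l)v|\le s|v|$.

Since $(\rho/2R)^{L-1}=\exp(-O(\sqrt x\log x))$, Lemma \ref{lem:indep} gives
\[
|v_1+\dots+v_L|\ge\tau^{1/4}\max_l|v_l|\qquad(v_l\in V_l).
\]
In particular $V=V_1+\dots+V_L$ has dimension $q\ge Lm/2$. If $a,b\in\Omega$, then $|(a-b)P_l|\le2s$ by \eqref{eq:w2}. So for $v=\sum_lv_l\in V$,
\[
|(a-b)v|\le2Ls\max_l|v_l|\le2Ls\,\tau^{-1/4}|v|\le\sqrt\tau\,|v|.
\]
We apply Lemma \ref{lem:thin} with $t=\sqrt\tau$. As $q-1\ge Lm/4$, the probability of $\Omega$ is at most
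\[
(9KR)^n\tau^{Lm/16}\le(9KR)^n\exp(-nx^{1/6}/16).
\]
There are at most $\binom nm^L\le(ex)^{mL}\le(ex)^n$ choices of the sets $I_l$. Hence
\begin{equation}\label{eq:tuple}
\P(z_1,\dots,z_L\in D_k)\le(9eKRx)^n\exp(-nx^{1/6}/16).
\end{equation}

\smallskip
(3) \emph{Integration over the shifts.} If $|D_k|>x^{-2}$, the $\rho$-separated tuples in $D_k^L$ have measure at least $(x^{-2}-L\pi\rho^2)^L\ge(2x^2)^{-L}$. By \eqref{eq:tuple}, Fubini's theorem and Markov's inequality,
\[
\sum_k\P(|D_k|>x^{-2})\le n\,(2x^2|D|)^L(9eKRx)^n\exp(-nx^{1/6}/16).
\]
Since $L\le n$, the factors before the exponential have product at most $\exp(O(n\log x))$. The right side is therefore at most $e^{-n}$ for large $x$.
\end{proof}

Under (A1) and independence of the rows, the variables $r_i=|X_i|^2/n$ are independent and have uniformly bounded fourth moments. Their average has fourth central moment $O(n^{-2})$. By the Borel--Cantelli lemma there is a constant $\kappa\ge1$ such that, almost surely,
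\begin{equation}\label{eq:HS}
\norm M_{\HS}^2\le\kappa n\quad\text{for all large }n.
\end{equation}
For $0<\eps\le1/2$, let $B(n,\eps)$ be the union of the sets $B_m$ over $m=1,2,4,\dots$ with $m\le\eps n$.

\begin{theorem}[Least Singular Values]\label{thm:small}
Assume independent rows, \textup{(A1)}, and either \textup{(a)} or \textup{(b)}. Then, almost surely, for every $D$,
\[
\lim_{\eps\to0}\limsup_{n\to\infty}|B(n,\eps)\cap D|=0.
\]
\end{theorem}

\begin{proof}
It suffices to treat one disk. In case (a), combine Proposition \ref{prop:G} with the Borel--Cantelli lemma and Fubini's theorem. Almost surely, for almost every $z$, there is an $\eps$ such that $z\notin B(n,\eps)$ for all large $n$. The claim follows from Fatou's lemma and bounded convergence.

In case (b), let $\eps\le1/x_0$. By Proposition \ref{prop:P}, \eqref{eq:HS} and the Borel--Cantelli lemma, almost surely $|B(n,\eps)\cap D|\le\sum_m2m/n\le4\eps$ for all large $n$.
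\end{proof}

\section{Generalized Mar\v{c}enko-Pastur}\label{sec:MP}

Let $\theta_{n,z}$ be the empirical measure of the singular values of $M-z$. We need only know that its limit does not depend on the ensemble. The removal of leaves below is Adamczak's argument \cite{Ad}, which is also used in \cite{CP}. Expanding in $z$ first makes their $\Gamma$-trees and $\Delta$-graphs unnecessary. The concentration step is standard \cite{BC}.

\begin{theorem}\label{thm:MP}
For each $z$ there is a compactly supported probability measure $\theta_z$ such that $\theta_{n,z}\to\theta_z$ weakly, almost surely, for every ensemble with independent rows satisfying \textup{(A1)--(A3)}.
\end{theorem}

\begin{proof}
Expand $\frac1n\E\tr((M-z)(M-z)^*)^k$ in words in $M$ and $M^*$. A word of length $p$ contributes, up to its coefficient, $n^{-1-p/2}$ times a sum over closed walks with $p$ steps on $\{1,\dots,n\}$. Each step carries an entry or a conjugated entry. By (A2) we may discard all terms in which some entry occurs exactly once.

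A remaining walk uses at most $p/2$ distinct entries, so it visits at most $p/2+1$ vertices. By (A1) and H\"older's inequality, walks with fewer vertices contribute $o(1)$. If there are exactly $p/2+1$ vertices, the entries used are the edges of an oriented tree $T$. The walk crosses each edge once in each direction, and so carries that entry and its conjugate. Thus each pattern of such walks, up to relabeling of the vertices, contributes
\[
\xi(T)=n^{-|V(T)|}\sum_{i:V(T)\to\{1,\dots,n\}}\E\prod_{(u\to v)\in T}|x_{i_ui_v}|^2,
\]
up to an error $O(1/n)$ from the non-injective labelings.

Averaging over the label of a leaf replaces its edge by $r_i$ or $c_i$, where $i$ is the label of its neighbor. By the Cauchy--Schwarz inequality and (A1), replacing this factor by $1$ changes $\xi(T)$ by at most
\[
C_T\Big(\frac1n\sum_i\E\big(|r_i-1|^2+|c_i-1|^2\big)\Big)^{1/2}.
\]
This tends to $0$ by (A3), because $r_i$ and $c_i$ have bounded fourth moments. Removing the leaves one at a time gives $\xi(T)\to1$.

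The even moments of $\E\theta_{n,z}$ therefore have limits that do not depend on the ensemble. A word of length $p$ has at most $2^p$ tree patterns, since each step either visits a new vertex or returns to the parent. So the limit of the $2k$-th moment is at most $(2+|z|)^{2k}$, and the method of moments gives $\E\theta_{n,z}\to\theta_z$.

Finally, changing one row is a perturbation of rank at most one, so it changes $\theta_{n,z}([0,s])$ by at most $1/n$. By the bounded differences inequality, this quantity is within $\eps$ of its mean with probability at least $1-2e^{-2n\eps^2}$. Apply the Borel--Cantelli lemma for rational $s$ and $\eps$.
\end{proof}

This is our only use of (A2) and (A3). The rest of this section concerns the printed form of (A2), and is not needed for Theorem \ref{thm:main}.

\begin{remark}\label{rem:abs}
Let $S_p$ be the sum of $|\E\,y_1\cdots y_p|$ over all sequences of entries and conjugated entries in which some entry occurs exactly once. Theorems \ref{thm:MP} and \ref{thm:main} remain true if (A2) is replaced by the condition that $S_{2k}=o(n^{k+1})$ for all $k$.

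Indeed, (A2) follows once $S_p=o(n^{p/2+1})$ holds for odd $p$ as well. Split the rows into $b=\lceil\log n\rceil$ nearly equal blocks. For a union $F$ of $p$ blocks, let $S_p(F)$ be the part of $S_p$ that uses only rows in $F$. For disjoint $F,F'$ and large $n$, independence gives $S_p(F)S_p(F')\le S_{2p}\le n^{p+1}$. If some $F$ has $S_p(F)>n^{(p+1)/2}$, replace the rows of one such $F$ by zero. In either case we then have $S_p\le b^pn^{(p+1)/2}=o(n^{p/2+1})$. Doing this for all odd $p\le p_n$, where $p_n\to\infty$ slowly, affects $o(n)$ rows. This preserves (A1), (A3) and the limit of $\theta_{n,z}$, and it increases no $S_p$.
\end{remark}

\begin{example}\label{ex:false}
Suppose we ask only that the terms of $\E A_n^{\otimes2k}$ in which some entry occurs exactly once have signed sum $o(n^{k+1})$. Then the circular law can fail.

Take i.i.d.\ rows distributed as $(g+\eta)/\sqrt2$. Here $g$ is standard Gaussian in $\K^n$, and $\eta\in\{\pm1\}^n$ is independent of $g$. The vector $\eta$ consists of $\lfloor n/3\rfloor$ independent triples, each with probability mass function $\frac18\big(1+\frac12\eta_1(\eta_2-\eta_3)\big)$, and at most two further independent uniform signs. Clearly (A1) and (A3) hold. The projection of a row onto any subspace has density at most $1$, so $\norm{\nu_1,\dots,\nu_n}_{d,\delta}\le1$.

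The signed sum is the expectation of a symmetric polynomial in the $n^2$ entries. Swap the last two entries of each triple independently with probability $1/2$. This does not change the polynomial, and it makes all the entries independent and centered. So the signed sum is $0$.

The covariance matrix $\Sigma$ of a row has eigenvalues $1$ and $1\pm\sqrt2/4$. Hence $\det\Sigma=(7/8)^{\lfloor n/3\rfloor}$, and the principal minors satisfy $\det\Sigma_S\le2^{n-|S|}\det\Sigma$. Since the rows are i.i.d.\ and centered, distinct principal minors of $A_n$ are orthogonal in $L^2$, and the one indexed by $S$ has second moment $|S|!\det\Sigma_S$. Thus
\[
\E|\det(M-z)|^2=\sum_S|z|^{2(n-|S|)}\frac{|S|!}{n^{|S|}}\det\Sigma_S\le\frac{n!}{n^n}\,e^{2n|z|^2}\det\Sigma.
\]
Let $\phi(\lambda)$ be the average of $\log|z-\lambda|$ over $|z|\le1/10$. It is continuous and bounded below. By Jensen's inequality,
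\[
\limsup_n\E\int\phi\,d\mu_n\le-\tfrac12+\tfrac1{100}-\tfrac16\log\tfrac87<-\tfrac12.
\]
The logarithmic potential of the circular law equals $(|z|^2-1)/2\ge-1/2$ on the unit disk. By Fatou's lemma, $\mu_n$ cannot converge to that law almost surely.
\end{example}

\section{Proof of Circular Law}\label{sec:proof}

We finish by Girko's Hermitization \cite{Gir}. The $L^2$ bound used to integrate in $z$ is taken from the proof of the replacement principle in \cite{TV}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put
\[
u_n(z)=\frac1n\log|\det(M-z)|=\int_0^1\log\sigma_{\lceil yn\rceil}(M-z)\,dy,
\qquad U(z)=\int\log s\,d\theta_z(s)\in[-\infty,\infty).
\]
Fix an outcome for which \eqref{eq:HS} and the conclusion of Theorem \ref{thm:small} hold, and for which $\theta_{n,z}\to\theta_z$ for almost every $z$. By Theorem \ref{thm:MP} and Fubini's theorem, almost every outcome qualifies.

Let $n$ be large, $z\notin B(n,\eps)$ and $0<y<1$. The largest power of two $m$ with $2m-1\le\lceil yn\rceil$ and $m\le\eps n$ is at least $n\min(y,\eps)/4$. Together with \eqref{eq:HS}, this gives
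\[
-\Big(\frac4{\min(y,\eps)}\Big)^{2/3}\le\log\sigma_{\lceil yn\rceil}(M-z)\le\frac12\log\frac{2(\kappa+|z|^2)}{1-y}.
\]
Both bounds are integrable in $y$. Weak convergence of $\theta_{n,z}$ gives convergence of its quantiles $\sigma_{\lceil yn\rceil}(M-z)$ for almost every $y$. By dominated convergence, for almost every $z$ we have $u_n(z)\to U(z)$ along those $n$ for which $z\notin B(n,\eps)$. Hence
\[
\limsup_n\int_D\min(1,|u_n-U|)\,dz\le\limsup_n|B(n,\eps)\cap D|.
\]
Letting $\eps\to0$, we find that $u_n\to U$ in measure on every disk $D$.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $M$. By Schur's inequality $\sum_j|\lambda_j|^2\le\norm M_{\HS}^2$, for large $n$,
\[
\norm{u_n}_{L^2(D)}\le\frac1n\sum_j\big\|\log|\cdot-\lambda_j|\big\|_{L^2(D)}\le\frac{C_D}n\sum_j(1+|\lambda_j|^2)\le C_D(1+\kappa).
\]
So $u_n\to U$ in $L^1(D)$. Consequently $\mu_n=\frac1{2\pi}\Delta u_n$ converges to $\frac1{2\pi}\Delta U$ as a distribution.

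This limit does not depend on the ensemble, so we may compute it for independent standard complex Gaussian entries. They satisfy (A1)--(A3). They also satisfy (G$_z$), since the projection of a row onto any subspace has density at most $1$. By Ginibre's formula \cite{Gin}, $\E\mu_n$ then has density
\[
\frac1\pi e^{-n|z|^2}\sum_{j<n}\frac{(n|z|^2)^j}{j!}.
\]
By the law of large numbers for Poisson variables, this tends to $1/\pi$ for $|z|<1$ and to $0$ for $|z|>1$. Thus $\frac1{2\pi}\Delta U$ is the uniform law on the unit disk. As this is a probability measure, the convergence of $\mu_n$ is weak convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ad} R. Adamczak, \emph{On the Marchenko-Pastur and circular laws for some classes of random matrices with dependent entries}, Electron. J. Probab. \textbf{16} (2011), no. 37, 1068--1095.

\bibitem{AC} R. Adamczak and D. Chafa\"{\i}, \emph{Circular law for random matrices with unconditional log-concave distribution}, arXiv:1303.5838.

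\bibitem{Bai} Z. D. Bai, \emph{Circular law}, Ann. Probab. \textbf{25} (1997), 494--529.

\bibitem{BC} C. Bordenave and D. Chafa\"{\i}, \emph{Around the circular law}, Probab. Surv. \textbf{9} (2012), 1--89.

\bibitem{CP} C. Connell and P. Patel, \emph{The circular law for random matrices with intra-row dependence}, arXiv:1801.04659.

\bibitem{DRVW} A. Deshpande, L. Rademacher, S. Vempala and G. Wang, \emph{Matrix approximation and projective clustering via volume sampling}, Theory Comput. \textbf{2} (2006), 225--247.

\bibitem{Gin} J. Ginibre, \emph{Statistical ensembles of complex, quaternion, and real matrices}, J. Math. Phys. \textbf{6} (1965), 440--449.

\bibitem{Gir} V. L. Girko, \emph{The circular law}, Teor. Veroyatnost. i Primenen. \textbf{29} (1984), 669--679.

\bibitem{GS} V. Guruswami and A. K. Sinop, \emph{Optimal column-based low-rank matrix reconstruction}, Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012, 1207--1214.

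\bibitem{HS} Y. Han and Z. Song, \emph{A new second-moment method for spectral measures of inhomogeneous non-Hermitian random matrices}, arXiv:2611.25547.

\bibitem{SSS} A. Sah, J. Sahasrabudhe and M. Sawhney, \emph{The sparse circular law, revisited}, arXiv:2310.17600.

\bibitem{TV} T. Tao and V. Vu, \emph{Random matrices: universality of ESDs and the circular law}, with an appendix by M. Krishnapur, Ann. Probab. \textbf{38} (2010), 2023--2065.

\end{thebibliography}

\end{document}
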